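# Recognizing the Revision Protocols that Make Best Response Converge in All Potential Games on a Graph is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coucheney, Durand, Gaujal and Touati showed that a simple condition, separability, characterizes the simultaneous revision protocols under which best response converges in all potential games. For games with a given interaction graph, they obtained only a sufficient condition. We prove that this second problem has no effective characterization. Given a graph and the support of a revision law, it is undecidable whether best response converges almost surely to a Nash equilibrium in every finite potential game with unique best responses on that graph. This holds for exact potential games and for best-response potential games, with revision sets of at most ten players. Degrees and numbers of actions are not bounded. The proof turns a word in a finitely presented group into a protocol that guarantees convergence exactly when the word is trivial in every finite quotient of the group. It follows that no system of finite certificates captures all the convergent protocols, and that the number of actions needed to expose a bad protocol has no computable bound.**

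Keywords—Potential Games; Best Response; Revision Protocols; Graphical Games; Undecidability.

## I. Introduction

In a finite potential game, the Best Response Algorithm (BRA) reaches a pure Nash equilibrium (NE) when players revise one at a time [2], [3]. In a distributed system, several players may revise in the same round, and convergence can be lost. The designer of such a system typically knows who interacts with whom and who may revise together, but not the payoffs.

Coucheney, Durand, Gaujal and Touati [1] asked which revision protocols guarantee convergence. When all players may interact, they gave a complete answer, testable in polynomial time: the family of revision sets must be *separable*. When interactions follow a graph, they gave a sufficient condition based on colorings. This leaves open which protocols guarantee convergence on a given graph.

We show that no algorithm answers this question. We keep the model of [1]: finite games, unique best responses, and revision sets drawn at random from a fixed support. From a word $w$ in a finitely presented group, we build a graph and a family of revision sets. BRA converges in all potential games on this graph if and only if $w$ is trivial in every finite quotient of the group. The latter property is undecidable by a theorem of Slobodskoi [9], [10].

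The hardness results that we know for best response concern a given game or system, for which convergence is decidable. For example, Jaggard, Lutz, Schapira and Wright [5] prove PSPACE-completeness for succinctly described systems under adversarial schedules. The influence of simultaneous moves is studied in [6] for convergence times in network games, and in [7] for the computational power of symmetric automata networks. The closest undecidability result is due to Theyssier [8]. There the local rule is given, no potential is involved, and the quantifier ranges over finite graphs. Here the graph is given and the quantifier ranges over games.

Several ingredients of the proof are borrowed. Representing a group by pairs of words is due to Mihailova [11], and chaining derivations into one pair is the device behind the undecidability of Post's correspondence problem [12]. Potentials that are sums over cliques come from Babichenko and Tamuz [4]. Our parity constraints adapt the modular game in the proof of [1, Theorem 4].

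Section II presents the model. Section III gives the construction, the main theorem and its consequences. Sections IV and V prove the two directions of the theorem, and Section VI gives examples and discusses the scope of the result.

## II. Potential Games on a Graph and the Revision Protocol

A finite game has a set $\mathcal N$ of players, finite action sets $\mathcal A_k$, and payoffs $u_k$ defined on the set $\mathcal A=\prod_k\mathcal A_k$ of profiles. Let $G$ be an undirected graph on $\mathcal N$. The game is *on $G$* if each $u_k$ depends only on the actions of $k$ and of her neighbors.

**Assumption 1 (Unique best responses).** For all $k$ and $x$, the function $u_k(\cdot,x_{-k})$ has a unique maximizer $\mathrm{BR}_k(x)$.

Player $k$ is *satisfied* at $x$ if $x_k=\mathrm{BR}_k(x)$. A NE is a profile at which all players are satisfied.

**Definition 1 (Potential games [2], [3]).** A function $\Phi:\mathcal A\to\mathbb R$ is an *exact potential* if $u_k(x)-u_k(x')=\Phi(x)-\Phi(x')$ whenever $x$ and $x'$ differ only in coordinate $k$. It is a *BR-potential* if $\Phi(\cdot,x_{-k})$ and $u_k(\cdot,x_{-k})$ always have the same maximizers.

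Every exact potential is a BR-potential. To *play* a set $K$ at $x$ is to replace $x_k$ by $\mathrm{BR}_k(x)$ simultaneously for all $k\in K$. In each round, BRA($\rho$) plays a set drawn from a revision law $\rho_x$.

**Assumption 2 (Constant support).** The support $\mathcal F$ of $\rho_x$ does not depend on $x$ and covers $\mathcal N$.

BRA($\rho$) is a finite Markov chain in which the NE are absorbing. It therefore reaches a NE almost surely from every profile if and only if, from every profile, some finite sequence of sets of $\mathcal F$ leads to a NE. We then say that it *converges*.

**Definition 2 (Convergent family).** The family $\mathcal F$ is *convergent on $G$* for a class of games if BRA($\rho$) converges in every game of the class that is on $G$ and satisfies Assumption 1.

A step is *serial* if the players who change their action are pairwise non-adjacent. These changes can then be made one after the other with the same result. Hence a serial step that changes the profile strictly increases any BR-potential, and a sequence of serial steps is eventually stationary.

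On the complete graph, $\mathcal F$ is convergent if and only if it is separable [1, Theorem 4]. This means that it contains sets $K_1,\dots,K_{|\mathcal N|}$ such that each $K_i\setminus\bigcup_{j<i}K_j$ is a singleton. On a general graph, it suffices that $\mathcal F$ be separable over the color classes of a proper coloring [1, Corollary 6]. That condition forces some revision set to be independent. The next example shows that it is not necessary.

*Example 1* (**Convergence without an independent revision set**). Let $G$ be the path $1-2-3$ and let $\mathcal F=\{\{1,2\},\{2,3\}\}$. Consider any BR-potential game on $G$, and play $\{1,2\}$ repeatedly. The actions $(a_t,b_t)$ of players 1 and 2 form two interleaved sequences of alternating best responses. Both become stationary, so $b_{t+1}=b_{t-1}$ for large $t$, as in the period-two theorem for threshold networks [13].

At such a time $t$, play $\{2,3\}$ instead. Player 2 returns to $b_{t-1}$, to which $a_t$ is the best response. So player 1 is now satisfied, although she has not moved.

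From then on, play $\{1,2\}$ until both players are satisfied, play $\{2,3\}$ once, and repeat. All these steps are serial, so a NE is reached.

In this example, a player becomes satisfied because her neighbor recomputes an old action. We will make such a coincidence depend on a problem in group theory.

## III. Undecidability of Convergence

### A. Words

Let $\Gamma$ be a finitely presented group. We add formal inverses of the generators and an extra letter $\square$ representing the identity. This gives a finite alphabet $\Sigma\supsetneq\{\square\}$ and a finite set $R$ of nonempty words, with $\square\in R$. Two words are equal in $\Gamma$ exactly when one is obtained from the other by inserting and deleting words of $R$. The empty word is written $1$.

A word $w$ *dies* if its image in every finite quotient of $\Gamma$ is trivial.

**Theorem 3 (Slobodskoi [9], in the form of [10, Theorem 2.1]).** *There is a finitely presented group for which no algorithm decides whether a given word dies.*

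A *label* is a pair $(a,a)$ with $a\in\Sigma$, or a pair $(t,1)$ or $(1,t)$ with $t\in R$. Let $M$ be the submonoid of $\Sigma^*\times\Sigma^*$ generated by the labels. The two components of any element of $M$ are equal in $\Gamma$.

### B. The graph and the revision sets

Fix a word $w$.

*Tapes.* The tapes $P$ and $Q$ are two disjoint copies of the set of players $\{h,p,o\}\cup(\Sigma\setminus\{\square\})$. We write $h_P$, $p_Q$, and so on, when the copy matters. The *route* of a letter $a\ne\square$ is the closed walk $p\to a\to o\to p$, and the route of $\square$ is $p\to h\to p$. The route of a word is the concatenation of the routes of its letters.

*Control.* The set $C$ of control players is the vertex set of an auxiliary *control graph*, whose edges will index revision sets. Each $c\in C$ has two *positions*, $\pi_P(c)\in P$ and $\pi_Q(c)\in Q$.

- There are five special vertices. The positions are $(h_P,h_Q)$ at $c_0,c_1,c_4$, and $(p_P,p_Q)$ at $c_2,c_3$.
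- There are four special edges: Start $=c_0c_1$, Feed $=c_1c_2$, Back $=c_2c_3$ and End $=c_4c_0$.
- For each label $(s,t)$, there is a cycle through $c_3$ whose other vertices are new. Along it, $\pi_P$ follows the route of $s$, one move per edge. Then $\pi_Q$ follows the route of $t$. A last edge changes neither position.
- A path with new interior vertices, the *tail*, goes from $c_3$ to $c_4$. Along it, $\pi_P$ follows the route of $w$. Then $\pi_P$ moves from $p$ to $h$, and finally $\pi_Q$ does the same.

*Other players.* There are five players $r,\ell,m,e,e'$ and a *gate* $Z=\{y,z_0,z_1,z_2\}$.

The interaction graph $G_w$ has exactly the following edges.

- Each of $C$, $P$, $Q$, $\{e,e'\}$ and $Z$ is a clique.
- Player $r$ is adjacent to all of $C\cup P\cup Q$ except $c_0,h_P,h_Q$.
- Player $m$ is adjacent to $\ell,c_3,h_P,h_Q$.
- Players $y,z_1,z_2$ are adjacent to everybody else.
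- Player $z_0$ is adjacent to $r,e,e'$.

The family $\mathcal F_w$ has two kinds of sets. Below, $\triangle$ denotes symmetric difference.

*Machine sets.* Each control edge $cc'$ gives the set
$$\{c,c',e,e'\}\ \cup\ \big(\{\pi_P(c)\}\triangle\{\pi_P(c')\}\big)\ \cup\ \big(\{\pi_Q(c)\}\triangle\{\pi_Q(c')\}\big).$$
We add $r$ to the set of Start, and we add $\ell$ and $m$ to the sets of Feed and Back. We name these sets after their edges. There is one more machine set, Test $=$ End $\cup\{m\}$, attached to the same edge as End.

*Gate sets.* These are the six pairs of players of $Z$, the set $U=\{y,r,\ell\}$, and the sets $K_k=\{z_1,z_2,k\}$ for $k\notin Z\cup\{r\}$.

The family covers all players, and its sets have at most ten elements.

Informally, the control drives a computation on the tapes. Player $r$ can be satisfied at the end only if the control graph was followed. Player $\ell$ can be satisfied only if $m$ recomputes an old action, as in Example 1. Once both are satisfied, the gate gives serial access to all players.

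### C. The main result

**Theorem 4 (Convergence and finite quotients).** *The following statements are equivalent.*

1. *The word $w$ dies.*
2. *$\mathcal F_w$ is convergent on $G_w$ for BR-potential games.*
3. *$\mathcal F_w$ is convergent on $G_w$ for exact potential games.*

Clearly 2 implies 3. Section IV proves that 1 implies 2, and Section V proves that 3 implies 1.

**Corollary 5 (Undecidability).** *Consider finite exact potential games, or finite BR-potential games, with unique best responses. In both cases the following hold, even for families whose sets have at most ten players.*

1. *No algorithm decides whether a given family $\mathcal F$ is convergent on a given graph $G$.*
2. *The set of pairs $(G,\mathcal F)$ such that $\mathcal F$ is convergent on $G$ is not recursively enumerable.*
3. *There is no computable function $b$ such that every non-convergent family fails in some game with at most $b(|\mathcal N|)$ actions per player.*

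*Proof:* The pair $(G_w,\mathcal F_w)$ is computable from $w$, so the first claim follows from Theorems 3 and 4.

For fixed action sets, the existence of a failing game is decidable. Indeed, there are finitely many candidate best response maps, and convergence is decidable for each of them. A given map comes from a potential game on $G$ if and only if a finite system of linear equations and strict inequalities, in the payoffs and the potential, has a solution.

The non-convergent pairs are thus recursively enumerable. If the second or the third claim were false, the problem would be decidable. ∎

In particular, any sound criterion that rests on a finite checkable certificate, such as a coloring and an elimination order, misses some convergent families.

## IV. Convergence when the Word Dies

We first need a fact about words.

**Lemma 6 (Idempotent words).** *Suppose that $w$ dies, and let $\mu$ be a morphism from $\Sigma^*$ to a finite monoid. There is $(s,t)\in M$ such that $\mu(sw\square)$ and $\mu(t\square)$ are idempotent.*

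*Proof:* Let $S=\mu(\Sigma^*)$. Take a word mapped into the minimal ideal of $S$, append a word representing its inverse in $\Gamma$, and take a suitable power. This gives a word $E$, trivial in $\Gamma$, whose image $\varepsilon$ is an idempotent of the minimal ideal. By the standard structure of that ideal (see [14]), $H=\varepsilon S\varepsilon$ is a group with identity $\varepsilon$.

For a word $v$, write $[v]=\mu(EvE)$. Every element of $H$ has this form, and $[v][v']=[vEv']$. Hence
$$H_0=\{[v]:v=1\text{ in }\Gamma\}$$
is closed under products, so it is a subgroup.

If $v'$ represents the inverse of $v$ in $\Gamma$, then $[v][v']\in H_0$ and $[v]H_0[v']\subseteq H_0$. This shows that $H_0$ is normal, and that the coset $[v]H_0$ depends only on the value of $v$ in $\Gamma$. Since $vEv'=vv'$ in $\Gamma$ for all $v,v'$, we obtain a homomorphism $\Gamma\to H/H_0$.

As $w$ dies, both $[w\square]$ and $[\square]$ lie in $H_0$. So there is a word $v$, trivial in $\Gamma$, with $[v][w\square]=[\square]$.

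Choose words $v_0=EvE,\ v_1,\dots,v_n=1$, with $n\ge1$, such that each $(v_i,v_{i+1})$ belongs to $M$. This is possible because one insertion or deletion of a word of $R$ gives a pair in $M$. With $\zeta=v_{n-1}\cdots v_1$, we have
$$(\zeta v_0,\zeta)=(v_{n-1},v_n)\cdots(v_0,v_1)\in M.$$
Put
$$\tau=(E\zeta E\square E)^{|H|-1}E,\qquad s=\tau\zeta v_0E,\qquad t=\tau\zeta E.$$
Then $(s,t)\in M$, and
$$\mu(sw\square E)=\mu(\tau\zeta)[v][w\square]=\mu(\tau\zeta)[\square]=\mu(t\square E)=[\zeta E\square]^{|H|}=\varepsilon.$$
Let $f$ be $\mu(sw\square)$ or $\mu(t\square)$. We have just shown that $f\varepsilon=\varepsilon$. Also $\varepsilon f=f$, since $s$ and $t$ begin with $E$. Thus $f^2=f\varepsilon f=f$. ∎

In the rest of this section, fix a BR-potential game on $G_w$ that satisfies Assumption 1.

**Lemma 7 (Satisfying $r$ and $\ell$).** *If $w$ dies, then from every profile some sequence of machine sets leads to a profile at which $r$ and $\ell$ are satisfied.*

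*Proof:* Let $\mathcal N'=C\cup P\cup Q\cup\{r,\ell,m\}$. Machine sets do not contain gate players, and $e,e'$ have no neighbor in $\mathcal N'$. So only the players of $\mathcal N'$ matter.

A *lap* consists of Start, Feed, Back, a sequence of cycles, the tail and End. Its label is the product of the labels of its cycles, which can be any element of $M$. We play a succession of laps.

*a) A serial shadow:* For $c\neq c_2$, let $D(c)=\{c,\pi_P(c),\pi_Q(c),\ell\}$, and let $D(c_2)=\{c_2,p_P,p_Q,m\}$. Each $D(c)$ is independent in $G_w$, and so is $D(c_0)\cup\{r\}$. When a lap moves from $c$ to $c'$, the players of $\mathcal N'$ that revise are those of $D(c)\triangle D(c')$, together with $r$ at Start.

Alongside the actual profile $x$, define a *shadow* profile $\bar x$, initially equal to $x$. When the lap moves from $c$ to $c'$, play in $\bar x$ only the set $L=D(c)\setminus D(c')$, enlarged by $r$ at Start. All shadow steps are serial.

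When the lap is at $c$, the profiles $x$ and $\bar x$ agree outside $D(c)\cup\{e,e'\}$. This follows by induction. The players of $L$ have no neighbor in that set, so they receive the same action in both profiles. The other revising players belong to $D(c')\cup\{e,e'\}$.

Repeat a lap that uses every cycle. During such a lap, every player of $\mathcal N'$ revises in the shadow. Since shadow steps are serial, some lap eventually leaves $\bar x$ unchanged. All players of $\mathcal N'$ are then satisfied at $\bar x$, and $\bar x$ stays fixed in all later laps.

*b) Repeating the tape actions:* Suppose that a position moves from $j$ to $j'$ as the lap leaves $c$. Then $j$ is the only neighbor of $j'$ in $D(c)$. The new action of $j'$ is therefore a fixed function of the action of $j$.

Through its route, each letter thus acts on $\mathcal A_{p_P}$ and on $\mathcal A_{p_Q}$. This defines a morphism $\mu$ from $\Sigma^*$ to the self-maps of the disjoint union of these two sets, composed from left to right. Take $(s,t)$ from Lemma 6, and play from now on laps with label $(s,t)$.

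Between the ends of two consecutive Feed steps, $\pi_P$ follows the route of $sw\square$ and $\pi_Q$ follows the route of $t\square$. By idempotence, the actions of $p_P$ and $p_Q$ just after Feed are the same from the second lap on. Consequently, from that lap on, $h_P$ and $h_Q$ hold the same actions $\xi_P,\xi_Q$ at every End step and at the following Feed step.

*c) The test:* Let $x^*$ be $\bar x$ with the actions of $h_P,h_Q$ replaced by $\xi_P,\xi_Q$. From the third lap on, Feed makes $m$ respond to $\ell$, and Back makes $\ell$ respond to this new action of $m$. In both cases, all other neighbors hold their actions in $x^*$.

These are alternating best responses of two players in a fixed environment. They become stationary at some pair $(\ell^*,m^*)$ of mutual best responses.

Now finish one more lap with Test instead of End. Player $m$ sees $\ell^*$, $\xi_P$, $\xi_Q$ and the shadow action of $c_3$, so she chooses $m^*$. Player $\ell$ still holds $\ell^*$ and is satisfied.

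The resulting profile agrees with $\bar x$ outside $D(c_0)\cup\{m,e,e'\}$. This set contains neither $r$ nor a neighbor of $r$, so $r$ is satisfied too. ∎

**Lemma 8 (Using the gate).** *From a profile at which $r$ and $\ell$ are satisfied, some sequence of gate sets leads to a NE.*

*Proof:* Call a profile *good* if some gate player is satisfied, or if both $r$ and $\ell$ are. We show that a good profile that is not a NE admits a serial step to a different good profile.

- If the gate contains a satisfied player $z$ and an unsatisfied player $z'$, play $\{z,z'\}$. Only $z'$ moves, and she becomes satisfied.
- If no gate player is satisfied, then $r$ and $\ell$ are. Play $U$. Only $y$ moves, and she becomes satisfied.
- If all gate players are satisfied but $r$ or $\ell$ is not, play $U$. Only $r$ and $\ell$ can move. They are not adjacent, so both end up satisfied.
- Otherwise, play $K_k$ for an unsatisfied player $k$. Only $k$ moves. If $k\in\{e,e'\}$, then $r$ and $\ell$ stay satisfied. If not, $z_0$ stays satisfied.

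The potential increases at each step, so a NE is reached. ∎

Lemmas 7 and 8 prove that 1 implies 2 in Theorem 4.

## V. Failure of Convergence when the Word Does Not Die

Let $\varphi:\Gamma\to\Lambda$ be a homomorphism to a finite group with $\varphi(w)\ne1$. We construct an exact potential game on $G_w$, and a profile from which no sequence of sets of $\mathcal F_w$ leads to a NE.

### A. The game

An action is a tuple of variables. Some variables are called *copies* of other variables. A copy ranges over the same set as its original, and is *correct* when the two are equal. We write $[\,\cdot\,]$ for the indicator of a statement, and we put $X=C\setminus\{c_0\}$.

*Gate variables.*

- Each $k\in Z\cup\{r\}$ has a vector $\nu_k\in\mathbb F_2^Z$. Put $d=\sum_{k\in Z\cup\{r\}}\nu_k$.
- Each $z\in Z$ has a flag $f_z\in\{0,1,2\}$.
- Player $y$ has two bits $\sigma_1,\sigma_2$ and a variable $\psi\in\{0,1,2\}^{Z\setminus\{y\}}\cup\{\bot\}$.
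- For each $z\in Z$, player $e$ has a copy $\hat f_z$ of $f_z$ and a copy $\hat\nu_z$ of the coordinate $\nu_z(z)$. We say that $z$ is *flagged* if $f_z\ne\hat f_z$.

*Block variables.* The *blocks* are $C$, $P$, $Q$ and $\{e,e'\}$.

- For each block $B$ and each $i\in\{1,2\}$, player $z_i$ has a bit $\gamma_{i,B}$. Let $\omega_{i,B}\in\mathbb F_2^7$ be a fixed injective encoding of $(f_{z_i},\nu_{z_i},\gamma_{i,B})$.
- Each player $k$ of a block has a variable $\beta_k\in\mathbb F_2^7\times\mathbb F_2^7$. The *defect* of block $B$ has two *halves*, and is defined by
$$\delta_B=(\omega_{1,B},\omega_{2,B})+\sum_{k\in B}\beta_k.$$
- Each of $e,e'$ has a copy of the other's variable $\beta$. Put $\chi=1$ if both copies are incorrect, and $\chi=0$ otherwise.

*Machine variables.*

- Each $c\in X$ has a bit $\kappa_c$.
- Player $r$ has a copy of $(\beta_c,\kappa_c)$ for each $c\in X$, and a copy of $\beta_j$ for each tape player $j\ne h_P,h_Q$. Such a player is *marked* if her copy at $r$ is incorrect. Let $n_X$ be the number of marked players in $X$.
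- Each tape player $j$ has a *payload* $g_j\in\Lambda$.
- Player $m$ has a copy $J_m$ of $J=(\beta_{c_3},\beta_{h_P},g_{h_P},g_{h_Q})$, and $\ell$ has a copy $J_\ell$ of $J_m$.

We say that *the lock is closed* if $n_X>0$ or $J_\ell\ne J_m$. Otherwise it is open.

Three more definitions are needed.

- Let $\psi^*=(\hat f_z)_{z\ne y}$ if $\chi=1$, and $\psi^*=\bot$ otherwise.
- Let $f_z^*$ be the smallest value in $\{0,1,2\}$ that differs from $\hat f_z$ when $\chi=1$, and differs from $\psi_z$ when $z\ne y$ and $\psi\ne\bot$.
- On each tape, put $\theta(a,o)=\varphi(a)$ and $\theta(o,a)=\varphi(a)^{-1}$ for letters $a\neq\square$, and $\theta=1$ on all other pairs.

Consider the following penalties, in decreasing order of priority.

| Penalty | Cliques supporting its summands |
|---|---|
| $T_1=\chi$ | $\{e,e'\}$ |
| $T_2=[\psi\ne\psi^*]$ | $Z\cup\{e,e'\}$ |
| $T_3=\sum_{z\in Z}[f_z\ne f_z^*]$ | $Z\cup\{e,e'\}$ |
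| $T_4=\chi\sum_{z\ne y}[\text{no player of }Z\setminus\{z\}\text{ is flagged}]\,[\nu_z(z)=\hat\nu_z]$ | $Z\cup\{e,e'\}$ |
| $T_5=\sum_{z\ne y}[d(z)\ne0]+[\psi\ne(f_z)_{z\ne y}]\,[d(y)\ne0]$ | $Z\cup\{r\}$ |
| $T_6=\sum_B\big([\delta_B\ne0]+[\text{exactly one half of }\delta_B\text{ is }0]\big)$ | $B\cup\{z_1,z_2\}$ |
| $T_7=[n_X>0](\lvert X\rvert+1-n_X)+\#\{\text{marked tape players}\}$ | $X\cup\{r\}$, $\{j,r\}$ |
| $T_8=\sum_{\text{tapes}}\big([g_p\ne g_h]+2\sum_{\{j,j'\}\text{ both marked}}[g_{j'}\ne g_j\theta(j,j')]\big)$ | $\{p,h\}$, $\{j,j',r\}$ |
| $T_9=\#\{\text{incorrect entries of }J_m\}$ | edges at $m$ |
| $T_{10}=[J_\ell\ne J_m]$ | $\{\ell,m\}$ |
| $T_{11}=\big[\sigma_1\ne[n_X>0]\big]+\big[\sigma_2\ne[J_\ell\ne J_m]\big]$ | $X\cup\{r,y\}$, $\{\ell,m,y\}$ |
| $T_{12}=\chi\,[\sigma_1=1\text{ or }\sigma_2=1]\,[\nu_y(y)=\hat\nu_y]$ | $\{y,e,e'\}$ |
| $T_{13}=[d(y)\ne0]$ | $Z\cup\{r\}$ |
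| $T_{14}=\#\{\text{incorrect copies held by }e\text{ or }e'\}$ | $Z\cup\{e,e'\}$ |
| $T_{15}=\sum_k(\text{rank of }x_k\text{ in a fixed ordering of }\mathcal A_k)$ | single players |

In $T_8$, the inner sum runs over unordered pairs of marked players of one tape. It is well defined because $\theta(j',j)=\theta(j,j')^{-1}$.

Take an integer $W$ larger than all values of all penalties, and put
$$\Phi=-\sum_{i=1}^{15}W^{15-i}\,T_i.$$
Let $u_k$ be the sum of the summands of $\Phi$ that involve $k$. Each summand is supported on a clique, so this is a game on $G_w$ with exact potential $\Phi$. A best response minimizes $(T_1,\dots,T_{15})$ lexicographically, and $T_{15}$ makes it unique.

A gate player $z$ *challenges* if $\chi=1$, no other gate player is flagged, and, in the case $z=y$, the lock is closed.

**Lemma 9 (Best responses).** *The best responses have the following effects.*

1. *A player $k$ of a block $B$ adds $\delta_B$ to $\beta_k$. A tape player then chooses a payload that minimizes $T_8$.*
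2. *Players $e,e',r,m,\ell$ make all their copies correct. Player $r$ also adds $d$ to $\nu_r$.*
3. *A player of $X$ ends up marked if some other player of $X$ is marked.*
4. *A gate player $z$ adds $d$ to $\nu_z$, except that, if she challenges, she sets the coordinate $\nu_z(z)$ to $\hat\nu_z+1$. If $\chi=1$, her new flag differs from $\hat f_z$.*
5. *If half $3-i$ of $\delta_B$ is nonzero, the response of $z_i$ makes half $i$ nonzero.*

*Proof:* Player $e$ can obtain $\chi=0$ by correcting her copy of $\beta_{e'}$, whatever her other variables are. When $\chi=0$, her variables appear only in $T_6$, $T_{14}$ and $T_{15}$. She therefore cancels the defect of her block and corrects her copies. The same holds for $e'$.

For any other player of a block, $\beta_k$ first appears in $T_6$, and a payload first appears in $T_8$. The bit $\kappa_c$ first appears in $T_7$. It always allows $c$ to be marked, and $T_7$ decreases strictly with $n_X$ for $n_X\ge1$. This proves items 1 and 3.

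The copies held by $r$, $m$ and $\ell$ are determined by $T_7$, $T_9$ and $T_{10}$ respectively. Apart from $T_{15}$, the vector $\nu_r$ appears only in $T_5$ and $T_{13}$, which together require $d=0$. This completes item 2.

Consider a gate player $z\ne y$. Penalty $T_3$ sets her flag to $f_z^*$, after which $\psi\ne(f_{z'})_{z'\ne y}$. If she challenges, $T_4$ determines $\nu_z(z)$. Penalty $T_5$ determines all her remaining coordinates by requiring that they cancel $d$.

For $z=z_i$, the bits $\gamma_{i,B}$ are then chosen according to $T_6$. The two values of such a bit give different values of half $i$, so one of them makes it nonzero. When the other half is nonzero, this costs 1 instead of 2. This proves item 5.

Finally, consider $y$. Penalties $T_2$ and $T_3$ set $\psi=\psi^*$ and $f_y=f_y^*$. Penalty $T_5$ makes her cancel $d$ in all coordinates other than $y$. It does so in coordinate $y$ as well, unless $\chi=1$ and no other gate player is flagged.

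In that remaining case, $T_{11}$ makes $\sigma_1,\sigma_2$ report the state of the lock. If the lock is closed, $T_{12}$ gives $\nu_y(y)=\hat\nu_y+1$. If it is open, $T_{13}$ makes her cancel $d(y)$. This proves item 4. ∎

### B. The machine cannot open the lock

We will maintain the following property:
$$\text{both halves of }\delta_B\text{ are nonzero, for every block }B.\tag{1}$$
A profile satisfying (1) is not a NE, by item 1 of Lemma 9.

A machine set contains no gate player, and it meets each block in zero or two players. It therefore leaves every defect unchanged. Under (1), it adds the same nonzero vector $\delta_B$ to $\beta_k$ for each revising player $k$ of $B$.

**Lemma 10 (The lock stays closed).** *From a profile satisfying (1), play any sequence of machine sets that contains Start. Then the lock is closed in the final profile.*

*Proof:* Suppose that it is open. We consider only the steps from the last Start on. At that step, $r$ copies the values held just before it, and she never revises again.

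Call a player of a block *odd* if she has revised an odd number of times since then, that Start included. Her variable $\beta$ differs from its value before Start exactly when she is odd. So odd players of $X$ are marked, and a tape player other than $h_P,h_Q$ is marked exactly when she is odd.

*a) The sets follow a walk:* By item 3 of Lemma 9, two players of $X$ that are marked at the same time stay marked until the end. Since $n_X=0$ at the end, at most one player of $X$ is odd at any time. Call her the *token*, and let the token be $c_0$ if there is no such player.

A set whose control edge does not contain the token would leave at least two odd players in $X$. A set whose edge contains the token moves it to the other endpoint. Hence, after Start, the token follows a walk from $c_1$ to $c_0$ that does not use the edge Start.

When the token is at $c$, the odd players of $P$ are those of $\{h_P\}\triangle\{\pi_P(c)\}$. The same holds for $Q$.

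*b) The payloads follow the group:* Let $(g_P,g_Q)$ be the payloads of the two players at the current positions. We claim that a move of a position from $j$ to $j'$ multiplies the corresponding payload on the right by $\theta(j,j')$.

If $j'=h$, then $j=p$, and $h$ copies the payload of $p$. If $j=h$, then $j'=p$ and no player of the tape is marked before the move, so $p$ copies the payload of $h$. In the remaining case, $j$ is the only marked player of the tape, and the response of $j'$ makes her marked. The term of weight 2 in $T_8$ then gives $g_{j'}=g_j\theta(j,j')$. This proves the claim.

Each oriented control edge thus multiplies $(g_P,g_Q)$ by an element of $\Lambda\times\Lambda$, and the reversed edge multiplies it by the inverse. A cycle with label $(s,t)$ contributes $(\varphi(s),\varphi(t))$, whose two components are equal. The tail contributes $(\varphi(w),1)$. Feed, Back and End contribute $(1,1)$.

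Without Start, the control graph is a path from $c_1$ to $c_0$ with cycles attached at $c_3$. Let $(\alpha,\alpha')$ be the payloads just after Start. At every visit to $c_1$, the payloads have the form $(\alpha g,\alpha'g)$ for some $g\in\Lambda$. At every visit to $c_4$ or $c_0$, they have the form $(\alpha g\varphi(w),\alpha'g)$. Since $\varphi(w)\neq1$,
$$g_Pg_Q^{-1}=\alpha\alpha'^{-1}\ \text{ at }c_1,\qquad g_Pg_Q^{-1}\ne\alpha\alpha'^{-1}\ \text{ at }c_4\text{ and }c_0.\tag{2}$$
At these three vertices the positions are $h_P,h_Q$, so $J$ contains both payloads.

*c) The final copies differ:* Consider the last move of the token from $c_2$ to $c_3$. The previous move entered $c_2$ from $c_1$ or from $c_3$. During that previous move, $m$ copied a value $J^-$ of $J$. During the move to $c_3$, player $\ell$ copies $J^-$, and she never revises again.

The final value $J^+$ of $J_m$ is read either during the move from $c_2$ to $c_3$, or during a later Test. So $J^+$ is read with the token at $c_2$, $c_4$ or $c_0$. There are three cases.

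- If $J^-$ was read at $c_3$, then $c_3$ was odd for $J^-$ and not for $J^+$. The entries $\beta_{c_3}$ differ.
- If $J^-$ was read at $c_1$ and $J^+$ at $c_2$, then $h_P$ was odd for $J^+$ and not for $J^-$. The entries $\beta_{h_P}$ differ.
- If $J^-$ was read at $c_1$ and $J^+$ at $c_4$ or $c_0$, the payloads differ by (2).

In all cases $J_\ell\ne J_m$ at the end, a contradiction. ∎

### C. The gate cannot remove the defects

Choose an initial profile that satisfies (1), with $d\ne0$ and $\chi=0$. Such a profile exists: choose the gate variables and $\nu_r$ first, then the variables $\beta$, and then make the copies of $e$ correct.

**Lemma 11 (No equilibrium is reachable).** *Every profile reached from this one by a sequence of sets of $\mathcal F_w$ satisfies (1).*

*Proof:* We prove by induction that (1) holds, together with the following statements.

**(A)** If the last set was a machine set, then $\chi=1$ and all copies $\hat f_z,\hat\nu_z$ are correct. Moreover, $d\ne0$ or the lock is closed.

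**(B)** If the last set was a gate set, or if no set has been played, then $d\ne0$. Moreover, at least one of the following holds: $\chi=0$; two gate players are flagged; $y$ is flagged and the lock is open.

Under (B), nobody challenges. Under (A), all gate players other than $y$ challenge, and $y$ challenges if the lock is closed.

*a) Playing a machine set:* Property (1) is preserved. Both $\beta_e$ and $\beta_{e'}$ change while $e$ and $e'$ copy the old values, so $\chi=1$. The gate does not move, so the copies $\hat f_z,\hat\nu_z$ become correct.

The current run of consecutive machine sets began at a profile satisfying (1) and (B). If the run does not contain Start, then $r$ has not revised, and $d$ is still nonzero. If it contains Start, the lock is closed by Lemma 10. So (A) holds.

*b) Playing a gate set:* Every gate set contains exactly two players of $Z\cup\{r\}$. There are three things to check.

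First, $d$ is nonzero afterwards. If neither of these two players challenges, both add $d$, so $d$ is unchanged. This happens only under (B), or under (A) when the set is $U$ and the lock is open. In both cases $d\ne0$.

If one of them, $z$, challenges, we are under (A), so she flips $\nu_z(z)$. The other player adds $d(z)$ in that coordinate. The new value of $d(z)$ is $d(z)+1+d(z)=1$.

Second, the rest of (B) holds. If the set is $K_e$ or $K_{e'}$, then exactly one of $e,e'$ revises, and $\chi$ becomes 0. Otherwise, $\chi$ and the copies $\hat f_z$ are unchanged, and we may assume that $\chi=1$. The revising gate players are then flagged afterwards. There are two of them unless the set is $U$. After $U$, player $y$ is flagged. The lock is also open, because $r$ and $\ell$ have corrected their copies while $X$ and $m$ did not move.

Third, (1) is preserved. If the set does not meet a block $B$, then half $i$ of $\delta_B$ can change only when $z_i$ revises. It is then nonzero by item 5 of Lemma 9.

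If the set meets $B$, it is $K_k$ with $k\in B$. Player $k$ cancels the old defect, so the new defect equals the change in $(\omega_{1,B},\omega_{2,B})$. Under (A), both $z_1$ and $z_2$ change their flags. Under (B), both add $d\ne0$ to their vectors. In either case, both halves of the new defect are nonzero. ∎

No profile satisfying (1) is a NE, so BRA($\rho$) does not converge in this exact potential game. Hence 3 implies 1, and Theorem 4 is proved. ∎

## VI. Examples

*Example 2* (**Instances outside the coloring criterion**). Let $\Gamma=\mathbb Z$, with generator $a$. For $w=aa^{-1}$, the family $\mathcal F_w$ is convergent on $G_w$. For $w=a$ it is not, and Section V gives a failing game with $\Lambda=\mathbb Z/2\mathbb Z$. Every set of either family contains two adjacent players, so the sufficient condition of [1] applies to neither.

*Example 3* (**Convergence for a nontrivial word**). Consider the Baumslag–Solitar group $\Gamma=\langle a,b\mid ba^2b^{-1}=a^3\rangle$ [15]. Let $w$ be the commutator of $a$ and $bab^{-1}$, which is nontrivial in $\Gamma$ by Britton's lemma.

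In a finite quotient, $a^2$ and $a^3$ have the same order, so the order of $a$ is prime to 6. Then $a$ is a power of $a^2$, so $bab^{-1}$ is a power of $a^3$ and commutes with $a$. Thus $w$ dies, and $\mathcal F_w$ is convergent on $G_w$. The finite quotients in Theorem 4 therefore cannot be replaced by $\Gamma$ itself.

The result has three limits. Undecidability requires unbounded action sets, since the problem is decidable for any fixed bound, as the proof of Corollary 5 shows. The graphs $G_w$ contain three players adjacent to everybody, so trees and graphs of bounded degree are not covered. Finally, the proof uses Assumption 1, under which a player's response does not depend on her own current action. We make no claim about games with ties, or about smoothed best response.
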